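# Tight Barriers for the Aggregate Objective Gap of Linear Distributed Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal–dual flow of Chakrabarti and Baranwal drives the aggregate objective gap and the squared consensus error of a smooth convex distributed problem to zero at rate $\mathcal O(t^{-2})$. We determine how much of this guarantee survives in discrete time, for instances with bounded initial distance and bounded gradient heterogeneity. We consider linear (fixed-coefficient) methods with arbitrary memory, momentum and inner loops, and measure both errors in every communication round $k$ at the points where gradients are evaluated. Over all graphs with Laplacian condition number at most $\chi>1$, the optimal rate is $\log^2k/k^2$. The infimum of the attainable limsup constants is $2/\log^2\rho$, where $\rho=(\sqrt\chi+1)/(\sqrt\chi-1)$. On each fixed graph, the optimal constant in front of $k^{-2}$ lies between $\mathrm{diam}^2/2$ and $2\,\mathrm{diam}^2$. For a class of single-loop primal–dual recursions with Nesterov momentum and bounded stepsizes, the optimal exponent is exactly $3/2$. Finally, in high dimension, the factor $\log^2k$ persists for all deterministic methods and outputs if the evaluation points must have disagreement $\mathcal O(k^{-a})$ with $a>3/2$.

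## I. Introduction

In many networked systems, an agent measures a gradient at the state it occupies and incurs its cost at that same state. For the problem

$$
\min_{x_1,\dots,x_m\in\mathbb R^d}\ \sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_m, \tag{1}
$$

with optimal value $f_\star$, the relevant error is then the *aggregate gap* $|\sum_if_i(x_i)-f_\star|$.

Accelerated distributed methods are usually assessed at the network average instead. In that metric, double-loop methods attain $k^{-2}$ up to logarithms after $k$ communication rounds [2], [3], and a single-loop method of Qu and Li attains nearly $k^{-1.4}$ [4]. Li and Lin [5] obtained $\mathcal O(\chi/k^2)$ without logarithms, where $\chi$ is the condition number of the graph. This matches the lower bound of Scaman et al. [6]. The Bregman-distance lower bound of Xu et al. [7] has the same order on its hard instance. These results do not settle the aggregate gap, to which a disagreement of order $1/k$ can contribute order $1/k$.

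Chakrabarti and Baranwal [1] constructed a flow whose aggregate gap and squared consensus error are both $\mathcal O(t^{-2})$. For fixed $\chi$, its per-agent constants do not depend on $m$. They also proved an $\Omega(1/k)$ barrier for a single-loop class, and recovered the accelerated rate with up to $m-1$ rounds of exact averaging per gradient. Their class permits only convex combinations of past iterates, so it excludes Nesterov's method even without a network. This leaves open whether momentum, or a short inner loop, can reproduce the guarantee of the flow.

We show that no linear method can do so uniformly in the network size. The results are as follows.

**1. A barrier for all linear methods.** Suppose both errors are bounded by $\epsilon_k$ at the gradient evaluation points, in every round and on every graph of condition number at most $\chi$. Then $\limsup_k k^2\epsilon_k/\log^2k\ge2/\log^2\rho$. On a fixed graph, $\limsup_k k^2\epsilon_k\ge\mathrm{diam}^2/2$. The hard instances are scalar. For methods built from Laplacian polynomials, the aggregate gap alone forces these bounds.

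**2. A matching double-loop method.** An inexact version of the algorithm in [1] approaches the constant $2/\log^2\rho$ arbitrarily closely. Exact averaging matches the fixed-graph bound within a factor of four.

**3. The exact exponent of a single loop with momentum.** We insert Nesterov extrapolation, with momentum in $[0,1]$, into the recursion of [1], keeping its stepsize cap and using Laplacian-polynomial matrices. The optimal exponent is $3/2$ on every graph. If the stepsizes stay bounded away from zero, the $1/k$ barrier remains.

**4. A barrier for adaptive methods.** The flow in fact has disagreement $\mathcal O(t^{-2})$. In high dimension, every deterministic method whose evaluation points have disagreement $\mathcal O(k^{-a})$, $a>3/2$, loses a factor $\log^2k$ on some graph, whatever it outputs.

The first barrier concerns infinitely many rounds of the evaluation sequence. It does not apply to a separately averaged output, so it is consistent with [5].

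Our scalar instances build on the plateau and overshoot arguments for Huber functions used in centralized anytime lower bounds [8], [9], and most closely on Vernimmen and Glineur [10]. The new mechanism uses a small, distant set of agents that learns late of a quadratic wall and keeps moving. The other agents pay for the overshoot if they follow it, and pay through their unequal slopes if they stop.

## II. Preliminaries

**Notation:** For $X=(x_1,\dots,x_m)$, let $F(X)=\sum_if_i(x_i)$. Let $f=\sum_if_i$ and $\phi=f/m$. Stacked vectors carry the *normalized* inner product $\langle X,Y\rangle=m^{-1}\sum_ix_i^\top y_i$ and its norm. Matrices of size $m\times m$ act blockwise. The averaging projector is $\mathsf J$, and $\Pi=I-\mathsf J$. For a minimizer $x_\star$ of $f$, put $X_\star=(x_\star,\dots,x_\star)$. We write $t_+=\max\{t,0\}$, and logarithms are natural.

**Assumption 1.** Each $f_i$ is convex and $L_f$-smooth, and $f$ has a minimizer.

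**Assumption 2.** The graph is undirected and connected, has $m\ge2$ vertices and positive edge weights, and does not change over time.

Let $\mathcal L$ be the Laplacian. For $\chi>1$, let $\mathcal G_\chi$ consist of the graphs whose nonzero Laplacian eigenvalues have ratio at most $\chi$, and put $\rho=(\sqrt\chi+1)/(\sqrt\chi-1)$. Distances count edges. All methods start at zero.

**Definition 1.** An instance has *size* $D$ if some minimizer satisfies $\|x_\star\|\le D$ and $\|\nabla F(X_\star)\|\le L_fD$.

**Definition 2.** A *linear method* on a graph is a recursion

$$
X^k=-\frac1{L_f}\sum_{l<k}H_{k,l}\nabla F(X^l),\qquad (H_{k,l})_{ij}=0\ \text{ if }\operatorname{dist}(i,j)>k-l. \tag{2}
$$

The real matrices $H_{k,l}$ may depend on the whole graph, but not on the objectives. Put $S_k=\sum_{l<k}H_{k,l}$. The method is *symmetric* if every $S_k$ is symmetric.

Thus $k$ counts communication rounds, and memory and message size are unlimited. An inner loop is represented by repeating an iterate. A method whose matrices are polynomials in $\mathcal L$ is symmetric.

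**Definition 3.** The worst-case errors of a method are

$$
\mathcal A_k=\sup\frac{|F(X^k)-f_\star|}{mL_fD^2},\qquad
\mathcal C_k=\sup\frac{\|\Pi X^k\|^2}{D^2},\qquad
\mathcal E_k=\max\{\mathcal A_k,\mathcal C_k\},
$$

where the suprema run over all dimensions, all $D>0$, and all instances of size $D$.

By scaling, all proofs take $L_f=1$. If also $\lambda_{\max}(\mathcal L)=1$, there is an optimal multiplier of norm at most $\chi D$. Theorem 1 and Corollary 1 of [1] then bound both errors of the flow, started at rest from zero at time $1$, by $C(\chi)/t^2$ on all of $\mathcal G_\chi$.

## III. A Barrier for All Linear Methods

All instances in this section are scalar. We say that a linear method *obeys* a positive sequence $(\epsilon_l)$ through round $k$ if $\mathcal E_l\le\epsilon_l$ for $1\le l\le k$, or if it is symmetric and $\mathcal A_l\le\epsilon_l$ for $1\le l\le k$.

### A. Response to constant gradients

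On the objectives $f_i(x)=-\beta_ix$, a linear method produces $X^k=S_k\beta$. The first lemma constrains these trajectories. Put $s_k=\langle\mathbf 1,S_k\mathbf 1\rangle$. Maxima and absolute values of vectors are taken entrywise.

**Lemma 1.** *If a linear method obeys $(\epsilon_l)$ through round $k$, then for every $b\perp\mathbf 1$:*

(a) $|\langle b,S_kb\rangle|\le\epsilon_k\|b\|^2$ *and* $\|\Pi S_kb\|\le(\epsilon_k+\sqrt{\epsilon_k})\|b\|$;

(b) $\big\|\max_{l\le k}|S_lb|\big\|\le2\|b\|\sum_{l=1}^k\sqrt{\epsilon_l}$;

(c) $|s_k|\le2(2k+1)^4\epsilon_k$ *and* $\|\Pi S_k\mathbf 1\|\le2(2k+1)^2\epsilon_k+2\sum_{l=1}^k\sqrt{\epsilon_l}$;

(d) $1+\max_{0\le l\le k}s_l+\sum_{l\le k}\|\Pi S_l\mathbf 1\|\ge1/(9\epsilon_k)$.

*Proof.* (a) The instance $f_i(x)=-b_ix$ has $f\equiv0$ and size $\|b\|$. Its aggregate gap gives the first bound, and its consensus error gives the second. In the symmetric case, the first bound already implies $\|\Pi S_k\Pi\|\le\epsilon_k$.

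(b) Let $M^l=\max_{j\le l}|S_jb|$, and add $\frac12(|x|-M_i^{l-1})_+^2$ to $f_i$ in the preceding instance. This changes neither $f_\star$, nor the size, nor the iterates through round $l$. It raises $F(X^l)/m$ by $\frac12\|M^l-M^{l-1}\|^2$, which is therefore at most $2\epsilon_l\|b\|^2$. Summing the increments proves (b).

(c) For $\|b\|\le1$ and $\lambda\in[0,1]$, the instance $f_i(x)=\frac\lambda2(x-1)^2-b_ix$ has size $1$ and $f_\star=0$. By (2), $X^k=\Gamma(\lambda)(\lambda\mathbf 1+b)$ for a matrix polynomial $\Gamma$ of degree less than $k$, with $\Gamma(0)=S_k$. Hence $g_b(\lambda)=F(X^k)/m$ is a polynomial of degree at most $2k+1$, and $|g_b|\le\epsilon_k$ on $[0,1]$. Expansion at zero gives

$$
g_0''(0)=-2s_k,\qquad \tfrac12(g_b-g_{-b})'(0)=-\langle\mathbf 1,S_kb\rangle-\langle b,S_k\mathbf 1\rangle .
$$

Markov's inequality states that $\max_{[0,1]}|g'|\le2n^2\max_{[0,1]}|g|$ for polynomials of degree at most $n$. Apply it twice for the first identity. For the second, apply it once, bound $\|S_kb\|$ by (b), and maximize over $b$.

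(d) Let $M=\max_{0\le l\le k}S_l\mathbf 1\ge0$, let $\bar M$ be its mean, and put $B=2(\bar M+1)$. Take $f_i(x)=-x+\frac12(x-w_i)_+^2$ with $w_i=\max\{M_i,B\}$. The minimizer lies in $[B,3B/2]$, and the instance has size $3B/2$. Moreover, $F(X^k)/m=-s_k\ge-B/2$, while $f_\star/m\le\phi(B)=-B$. Thus $B/2\le\epsilon_k(3B/2)^2$. Since $\bar M\le\max_ls_l+\sum_l\|\Pi S_l\mathbf 1\|$, (d) follows. ∎

When $\epsilon_k=k^{-2+o(1)}$, parts (c) and (d) give

$$
|s_k|\le k^{2+o(1)},\qquad \max_{l\le k}s_l\ge k^{2-o(1)},\qquad \|\Pi S_k\mathbf 1\|\le k^{o(1)}. \tag{3}
$$

These bounds depend only on $(\epsilon_k)$, and not on the graph or the method.

### B. A wall that some agents see late

By (3), the method must at some time move by nearly a fraction $2/k$ of its position per round. We place the walls at such a time.

**Lemma 2.** *Fix a positive sequence $\epsilon_k=k^{-2+o(1)}$ and numbers $0<\eta\le\frac12$, $1<p<2$. For each large $N$, take a graph, a linear method obeying $(\epsilon_k)$ through round $N$, and a vertex set $\mathcal T$. Put $d_i=\operatorname{dist}(i,\mathcal T)$, and suppose that*

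$$
|\mathcal T|\ge mN^{-2+2\eta},\qquad \Delta:=\max_id_i\le N^{o(1)},\qquad \sigma^2:=\frac1m\sum_id_i^2\ge\frac12 .
$$

*Then there are rounds $k=N^{1-o(1)}$, $k\le N$, such that $k^2\epsilon_k\ge(p^2/2-o(1))\,\sigma^2$.*

*Proof.* Write $u\lesssim N^c$ for $|u|\le N^{c+o(1)}$, uniformly over agents and rounds.

*Step 1: the slopes.* Fix $q\in(p,2)$, and let $K$ maximize $s_l/l^q$ over $1\le l\le N$. By (3), $K=N^{1-o(1)}$ and $s_K=N^{2+o(1)}$. Define the speed $v=ps_K/K=N^{1+o(1)}$.

For $\omega\in[0,1]^m$, set $b_i=\omega_ivd_i$ outside $\mathcal T$. On $\mathcal T$, let $b$ take the constant value that makes $b\perp\mathbf 1$. Then

$$
\|b\|\le v\Delta\sqrt{1+m/|\mathcal T|}\lesssim N^{2-\eta}.
$$

Put $Q=\max_{l\le N}|S_lb|$. Lemma 1(b) gives $\|Q\|\lesssim N^{2-\eta}$.

We use $\omega$ to switch off the agents that make large excursions. The map

$$
\omega\mapsto\big(\min\{1,(2-Q_i/N^{2-\eta/2})_+\}\big)_{i=1}^m
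$$

is continuous from $[0,1]^m$ to itself. By Brouwer's theorem it has a fixed point, which we use from now on. By its definition and Chebyshev's inequality,

$$
\omega_i>0\ \Rightarrow\ Q_i\le2N^{2-\eta/2},\qquad \frac1m\#\{i:\omega_i<1\}\lesssim N^{-\eta}. \tag{4}
$$

Let $u^l=S_l(\mathbf 1+b)$, with mean $z_l$ and disagreement $e^l=\Pi u^l$. Let $R=\max_{l\le N}|\Pi S_l\mathbf 1|$, so that $\|R\|\lesssim N^{1/2}$ by (3). For all $l\le K$,

$$
u_i^l\le s_K(l/K)^q+R_i+Q_i,\qquad |z_l-s_l|\lesssim N^{2-\eta}. \tag{5}
$$

For $K/2\le l\le K$, Lemma 1(a) and (3) give

$$
\|e^l\|\lesssim N^{1-\eta},\qquad \langle b,u^l\rangle\lesssim N^{2-\eta}. \tag{6}
$$

*Step 2: the round.* Fix $\delta\in(0,\frac12)$ such that $p':=q(1-\delta)^{q-1}>p$. Let $I$ be the set of integers in $[(1-\delta)K,K]$. For $l\in I$, the choice of $K$ gives $s_K-s_l\ge(p'/p)\,v(K-l)$.

Let $k$ maximize $z_l-vl$ over $I$. Then $z_K-z_k\le v(K-k)$, so (5) yields $(p'/p-1)\,v(K-k)\lesssim N^{2-\eta}$. Consequently,

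$$
k/K\to1,\qquad |z_k-s_K|\lesssim N^{2-\eta},\qquad z_l\le z_k-v(k-l)\quad(l\in I). \tag{7}
$$

*Step 3: the walls.* For $i\notin\mathcal T$, define

$$
y_i=z_k-vd_i,\qquad w_i=\max\Big\{y_i,\ \max_{l\le k-d_i}u_i^l\Big\},\qquad \xi_i=w_i-y_i\ge0,
$$

and put $\xi_i=0$ on $\mathcal T$. We claim that

$$
\langle\mathbf 1,\xi\rangle\lesssim N^{2-\eta},\qquad \langle b,\xi\rangle\lesssim N^{2-\eta}. \tag{8}
$$

The first bound follows from $\xi_i\le|s_K-y_i|+R_i+Q_i$.

For the second, only agents with $\omega_i>0$ matter. If $l<(1-\delta)K$, then (4), (5) and (7) give $u_i^l-y_i\le R_i$ for large $N$. If $l\in I$ and $l\le k-d_i$, then (7) gives

$$
u_i^l-y_i\le e_i^l-v(k-l-d_i).
$$

The right side is at most $|e_i^l|$. When $k-l>2\Delta$, it is also at most $e_i^l-v(k-l)/2\le(e_i^l)^2/(2v(k-l))$. Therefore, by (6),

$$
\frac1m\sum_{i:\,\omega_i>0}\xi_i\le\|R\|+\sum_{j=1}^{2\Delta}\|e^{k-j}\|+\sum_{l\in I,\,l<k}\frac{\|e^l\|^2}{2v(k-l)}\lesssim N^{1-\eta}.
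$$

Since $0\le b_i\le v\Delta\lesssim N$ outside $\mathcal T$, this proves (8).

*Step 4: the instance.* Put $\beta_i=1+b_i$ and

$$
f_i(x)=\begin{cases}-\beta_ix+\frac12(x-w_i)_+^2,& i\notin\mathcal T,\\[2pt] -\beta_ix,& i\in\mathcal T.\end{cases}
$$

The minimizer solves $m^{-1}\sum_{i\notin\mathcal T}(x_\star-w_i)_+=1$. At least a fraction $\sigma^2/\Delta^2\ge1/(2\Delta^2)$ of the agents lie outside $\mathcal T$. Hence

$$
z_k-v\Delta\le x_\star\le z_k+2\Delta^2(1+\langle\mathbf 1,\xi\rangle).
$$

By (7) and (8), $x_\star=(1+o(1))s_K$ and $\|\nabla F(X_\star)\|\lesssim N^{2-\eta}$. The instance thus has size $D=x_\star$ for large $N$. Also,

$$
f_\star/m\le\phi(z_k-v\Delta)=-z_k+v\Delta. \tag{9}
$$

We next show by induction on $l$ that $x_i^l=u_i^l$ and $f_i'(x_i^l)=-\beta_i$ whenever $l\le k-d_i$. By (2), such an $x_i^l$ uses only gradients at pairs $(j,l')$ with $l'<l$ and

$$
l'\le l-\operatorname{dist}(i,j)\le k-d_j.
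$$

These gradients equal $-\beta_j$, so $x_i^l=u_i^l$. Outside $\mathcal T$ we have $u_i^l\le w_i$, which completes the induction. In particular, $x_i^k=u_i^k$ on $\mathcal T$.

Every other agent satisfies $f_i(x_i^k)\ge\min f_i=-\beta_iw_i-\beta_i^2/2$, wherever it moves. Since $u_i^k-w_i=vd_i+e_i^k-\xi_i$,

$$
\frac{F(X^k)}m\ge-z_k-\langle b,u^k\rangle+\frac1m\sum_{i\notin\mathcal T}\Big[\frac{v^2d_i^2}2-\frac{(\beta_i-vd_i)^2}2+\beta_i(e_i^k-\xi_i)\Big].
$$

Here $\beta_i-vd_i=1$ if $\omega_i=1$, and $\beta_i-vd_i\lesssim N$ otherwise. Combining (4), (6), (8) and (9),

$$
\epsilon_kD^2\ge\frac{F(X^k)-f_\star}m\ge\frac{v^2\sigma^2}2-N^{2-\eta+o(1)} .
$$

The last term is negligible because $v^2\sigma^2\ge N^{2-o(1)}$. Since $v/D=(p+o(1))/k$, the lemma follows. ∎

### C. Graphs with a small, distant set

**Lemma 3.** *For rational $r\ge\rho$ and $n\ge1$, there is a graph $G(r,n)\in\mathcal G_\chi$ with layers $V_0,\dots,V_n$ such that $|V_j|=r^{-2j}|V_0|$ and every vertex of $V_j$ is at distance $n-j$ from $V_n$.*

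*Proof.* Choose $|V_0|$ so that all layer sizes are integers. Join $V_j$ completely to $V_{j+1}$ with weight $1/|V_{j+1}|$. Make $V_0$ a clique with weight $r^2/|V_0|$, and $V_n$ a clique with weight $1/|V_n|$.

A zero-sum vector supported on one layer is an eigenvector of $\mathcal L$ with eigenvalue $r^2+1$. For a vector with constant value $x_j$ on $V_j$, put $y_j=x_j-x_{j-1}$ for $1\le j\le n$, and $y_0=y_{n+1}=0$. Then $(\mathcal Lx)_j=r^2y_j-y_{j+1}$, so $\mathcal L$ acts on the differences by

$$
y_j\mapsto(r^2+1)y_j-y_{j+1}-r^2y_{j-1}.
$$

This tridiagonal Toeplitz matrix has eigenvalues $r^2+1-2r\cos\frac{\pi l}{n+1}$, $1\le l\le n$. The nonzero spectrum therefore lies in $[(r-1)^2,(r+1)^2]$. Finally, $(r+1)/(r-1)\le\sqrt\chi$ because $r\ge\rho$. ∎

**Theorem 1.** *Let Assumptions 1–2 hold.*

(i) *Fix $\chi>1$ and a real sequence $(\epsilon_k)$. If every graph in $\mathcal G_\chi$ admits a linear method with $\mathcal E_k\le\epsilon_k$ for all $k\ge1$, then*

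$$
\limsup_{k\to\infty}\frac{k^2\epsilon_k}{\log^2k}\ge\frac2{\log^2\rho}.
$$

(ii) *On any fixed graph, every linear method satisfies*

$$
\limsup_{k\to\infty}k^2\mathcal E_k\ge\max_j\frac2m\sum_i\operatorname{dist}(i,j)^2\ge\frac{\mathrm{diam}^2}2 .
$$

*For symmetric methods, both statements hold with $\mathcal A_k$ in place of $\mathcal E_k$.*

*Proof.* In (ii), let $\epsilon_k$ be the error in question, which is finite by (2) and smoothness. In both parts we may assume that the limsup is finite. Replacing $\epsilon_k$ by $\max\{\epsilon_k,k^{-2}/\log(k+2)\}$ preserves the limsup and ensures $\epsilon_k=k^{-2+o(1)}$.

(i) Take $\eta<\frac12$ and use $G(r,n)$ with $n=\lfloor(1-2\eta)\log N/\log r\rfloor$ and $\mathcal T=V_n$. Then $|\mathcal T|/m\ge(1-r^{-2})N^{-2+4\eta}$. The mean of $n-d_i$ is at most $\sum_jjr^{-2j}$, so $\sigma\ge n-\mathcal O(1)$. Lemma 2 bounds the limsup below by $p^2(1-2\eta)^2/(2\log^2r)$. Let $p\uparrow2$, $\eta\downarrow0$ and $r\downarrow\rho$.

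(ii) Apply Lemma 2 with $\mathcal T=\{j\}$ and let $p\uparrow2$. For a diametral pair $j,j'$, we have $\operatorname{dist}(i,j)^2+\operatorname{dist}(i,j')^2\ge\mathrm{diam}^2/2$ for every $i$. This gives the last inequality. ∎

Thus the bound $C(\chi)/t^2$ of the flow has no counterpart among linear methods, even if the graph is known exactly.

## IV. A Matching Double-Loop Method

We keep the outer loop of [1]. Exact averaging is replaced by Chebyshev averaging [6], combined with the correction used in dynamic average consensus [11]. Inner loops of logarithmic length already appear in [2], [3]. Our aim is the leading constant at the evaluation points.

Scale $\mathcal L$ so that its nonzero spectrum lies in $[1/\chi,1]$. Let $\theta_{-1}=0$ and $\theta_n=(1+\sqrt{1+4\theta_{n-1}^2})/2$. For $n\ge0$,

$$
\theta_n^2-\theta_n=\theta_{n-1}^2,\qquad \frac{n+2}2\le\theta_n\le n+1,\qquad \theta_n\le\theta_{n+1}\le2\theta_n .
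$$

Fix $\gamma\in(0,1]$, and put

$$
\delta_n=\frac{\gamma}{600(n+2)\log^2(n+2)},\qquad \tau_n=\Big\lceil\frac{\log(2/\delta_n)}{\log\rho}\Big\rceil .
$$

Then $222\sum_n\delta_n\le\gamma$. With $T_\tau$ the Chebyshev polynomial, define

$$
q_n(\lambda)=T_{\tau_n}\Big(\frac{\chi+1-2\chi\lambda}{\chi-1}\Big)\Big/\,T_{\tau_n}\Big(\frac{\chi+1}{\chi-1}\Big).
$$

It satisfies $q_n(0)=1$, and $|q_n|\le2\rho^{-\tau_n}\le\delta_n$ on $[1/\chi,1]$.

> **Double-loop algorithm.** Set $Y^0=P^{-1}=\Phi^{-1}=0$. For $n\ge0$:
>
> 1. Compute $P^n=Y^n-\nabla F(Y^n)/L_f$.
> 2. Compute $\Phi^n=P^n+\frac{\theta_n-1}{\theta_{n+1}}(P^n-P^{n-1})$.
> 3. In $\tau_n$ rounds, compute $Y^{n+1}=q_n(\mathcal L)(Y^n+\Phi^n-\Phi^{n-1})$.

The agents remain at $Y^n$ during the inner loop. That is, $X^k=Y^n$ for $k_n\le k<k_{n+1}$, where $k_n=\sum_{j<n}\tau_j$. This is a symmetric linear method that sends one $d$-vector to each neighbor per round.

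**Theorem 2.** *Under Assumptions 1–2, uniformly over $\mathcal G_\chi$, the algorithm satisfies*

$$
\mathcal E_k\le\big(2(1+\gamma)^2+o(1)\big)\frac{\log^2k}{k^2\log^2\rho},\qquad \mathcal C_k=\mathcal O(k^{-4}),
$$

*and $\mathcal E_k$ is uniformly bounded. On any fixed graph, replacing $q_n(\mathcal L)$ by $\mathsf J$, computed by flooding in $\mathrm{diam}$ rounds, gives $\mathcal E_k\le2\,\mathrm{diam}^2/k^2$.*

*Proof.* Take $D=1$. Let $y_n,p_n$ be the means of $Y^n,P^n$, and put

$$
e_n=\|\Pi Y^n\|,\qquad g_n=\nabla\phi(y_n),\qquad h_n=\phi(y_n)-\phi(x_\star).
$$

Then $p_n=y_n-g_n-\xi_n$ with $\|\xi_n\|\le e_n$. By induction, $Y^{n+1}$ and $\Phi^n$ have the same mean. Define $z_0=0$ and $z_{n+1}=z_n-\theta_n(g_n+\xi_n)$. A second induction gives $\theta_n^2y_n=\theta_{n-1}^2p_{n-1}+\theta_nz_n$.

*The mean.* We use a perturbed form of the Kim–Fessler bound for the evaluation points of Nesterov's method [12]. Smooth convexity gives

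$$
h_n\le g_n^\top(y_n-x_\star)-\tfrac12\|g_n\|^2,\qquad
h_n-h_{n-1}\le g_n^\top(y_n-y_{n-1})-\tfrac12\|g_n-g_{n-1}\|^2 .
$$

Add these with weights $\theta_n$ and $\theta_{n-1}^2$, substitute the identity for $y_n$, and drop the term $-\frac12\theta_{n-1}^2\|g_{n-1}\|^2$. The result is

$$
\theta_n^2h_n-\theta_{n-1}^2h_{n-1}\le\theta_ng_n^\top(z_n-x_\star)-\tfrac12\theta_n^2\|g_n\|^2-\theta_{n-1}^2g_n^\top\xi_{n-1}.
$$

Let $E_n=(2\theta_n^2h_n+\|z_n-\theta_ng_n-x_\star\|^2)^{1/2}$. Then $E_0\le1$ and $\theta_n\|g_n\|\le\theta_n\sqrt{2h_n}\le E_n$. With $c=\theta_{n-1}e_{n-1}$, the last display gives $E_n^2\le(E_{n-1}+c)^2+2cE_n$. Hence

$$
E_n\le E_{n-1}+3\theta_{n-1}e_{n-1}. \tag{10}
$$

*The disagreement.* We have $e_0=0$, and we prove by induction that $\theta_{n+1}e_{n+1}\le74\delta_n$. For $j\le n$, the induction hypothesis and (10) give $e_j\le1/\theta_j$ and $E_j\le1+\gamma\le2$.

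Put $G_\star=\nabla F(X_\star)$, so that $\Pi G_\star=G_\star$. The map $I-\nabla F$ is nonexpansive, and smooth convexity gives $\|\nabla F(\mathsf JY^j)-G_\star\|^2\le2h_j$. Thus

$$
\|\Pi P^j+G_\star\|\le e_j+\sqrt{2h_j}\le3/\theta_j,\qquad \|\Pi\Phi^j+G_\star\|\le12/\theta_j .
$$

Also $\|\Pi\Phi^{-1}+G_\star\|\le1$. It follows that $\|\Pi(\Phi^n-\Phi^{n-1})\|\le36/\theta_n$. Step 3 now gives $e_{n+1}\le37\delta_n/\theta_n\le74\delta_n/\theta_{n+1}$, as claimed.

*The rate.* Since $\|\nabla F(\mathsf JY^n)\|\le3$,

$$
\frac{|F(Y^n)-f_\star|}m\le h_n+3e_n+\frac{e_n^2}2\le\frac{2(1+\gamma)^2}{(n+2)^2}+4e_n .
$$

We have $e_n=\mathcal O((n\log n)^{-2})$ and $k_n=(1+o(1))\,n\log n/\log\rho$. This proves the claims for $\mathcal G_\chi$. With exact averaging, $e_n=0$, $E_n\le1$ and $n=\lfloor k/\mathrm{diam}\rfloor$, which proves the last claim. ∎

Letting $\gamma\downarrow0$ shows that the constant in Theorem 1(i) is sharp. For large $\chi$, it is asymptotic to $\chi/2$.

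The algorithm of [1] has the same outer iterates as the exact-averaging version. Its constant is therefore at most $2(s_{\mathcal L}-1)^2$, where $s_{\mathcal L}$ is the number of distinct Laplacian eigenvalues. On unweighted distance-regular graphs, such as cycles and hypercubes, $s_{\mathcal L}-1=\mathrm{diam}$. On these graphs, no linear method improves that bound at its evaluation points by more than a factor of four asymptotically.

## V. Single-Loop Recursions with Momentum

We now replace the convex extrapolation in the single-loop class of [1] by Nesterov's:

$$
\begin{aligned}
Y^k&=X^k+\mu_k(X^k-X^{k-1}),\\
X^{k+1}&=\mathsf PY^k-\alpha_k\big(\nabla F(Y^k)+\mathsf B^\top\widehat\Lambda^k\big),\\
\Lambda^{k+1}&=\widehat\Lambda^k+\beta_k\mathsf B\widehat X^k .
\end{aligned} \tag{11}
$$

All variables start at zero. The predetermined coefficients satisfy $\mu_k\in[0,1]$, $\alpha_k\in[0,1/L_f]$ and $\beta_k\in\mathbb R$. The vectors $\widehat X^k$ and $\widehat\Lambda^k$ are predetermined linear combinations of $X^0,\dots,X^k$ and of $\Lambda^0,\dots,\Lambda^k$, respectively. The matrices $\mathsf P,\mathsf B$ are polynomials in $\mathcal L$, with $\mathsf P\mathbf 1=\mathbf 1$ and $\mathsf B\mathbf 1=0$. As in [1], the errors in this section are measured at $X^k$.

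**Theorem 3.** *Let Assumptions 1–2 hold, and fix the graph.*

(i) *Every recursion (11) has $\limsup_kk^{3/2}\mathcal A_k>0$.*

(ii) *If $\liminf_k\alpha_k>0$, then $\limsup_kk\mathcal A_k>0$.*

(iii) *Some recursion (11), using one communication round per iteration, has $\mathcal E_k=\mathcal O(k^{-3/2})$, with a constant depending on the graph.*

*Proof of (i) and (ii).* Suppose that $\mathcal A_k=o(k^{-q})$, with $q=3/2$ in (i) and $q=1$ in (ii). Choose an eigenvector $b\perp\mathbf 1$ of $\mathcal L$. After scaling and relabeling, $b_1=\max_i|b_i|=1$. On the objectives $f_i(x)=-(1+\zeta b_i)x$, the iterates have the form

$$
X^k=s_k\mathbf 1+\zeta c_kb,\qquad Y^k=t_k\mathbf 1+\zeta c_k'b .
$$

With $v_k=s_k-s_{k-1}$, we have $v_{k+1}=\mu_kv_k+\alpha_k\ge0$ and $s_k\le t_k=s_{k+1}-\alpha_k$. The instance of Lemma 1(a) gives $|c_k|\le\mathcal A_k$. Hence $|c_k'|\le C/(2k+3)$ for some $C\ge1$ and all $k$.

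The identical objectives $-x+\frac12(x-2s_k-1)_+^2$ have size $2(s_k+1)$, and their per-agent gap at $X^k$ is at least $s_k+1$. Thus $s_k+1\ge1/(4\mathcal A_k)$, so $v_l/l^{q-1}$ is unbounded. Let $k+1$ run through its record times, and put $V=v_{k+1}$. Then $V/k^{q-1}\to\infty$, and $v_l\le V$ for $l\le k+1$. In case (i),

$$
\alpha_k\ge V-v_k\ge V\Big(1-\sqrt{\tfrac k{k+1}}\Big)\ge\frac V{2k+2}. \tag{12}
$$

In both cases, $V\to\infty$ and $\alpha_kV\to\infty$.

For large such $k$ and every $l<k$, we have $t_k-t_l\ge V-\alpha_k\ge V/2$ and $t_l\le(l+1)V$. Hence $t_k\le(2l+3)(t_k-t_l)$. Also $V/2\le t_k\le(k+1)V$. Choose $\zeta=t_k/(16C)$ and $w=t_k-V/4$. Then

$$
\zeta|c_l'|\le(t_k-t_l)/16\quad(l<k),\qquad \zeta|c_k'|\le V/32 .
$$

Consequently, $y_1^l<w$ for $l<k$, while $y_1^k-w\ge V/8$.

Add $\frac12(x-w)_+^2$ to $f_1$. The new instance has $x_\star=w+m$ and $f_\star\le-mw$, and it has size $2t_k$ for large $k$. The only change in $X^{k+1}$ is that its first entry decreases by $\alpha_k(y_1^k-w)$. Since $s_{k+1}-w\le V$,

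$$
4mt_k^2\mathcal A_{k+1}\ge F(X^{k+1})-f_\star\ge\frac{\zeta\alpha_kV}8-mV-m\zeta^2\mathcal A_{k+1}.
$$

As $\zeta\alpha_k\to\infty$, there is a constant $c>0$ such that

$$
\mathcal A_{k+1}\ge c\,\alpha_kV/t_k\ge c\,\alpha_k/(k+1).
$$

This is a contradiction in case (ii). By (12) and $V/\sqrt k\to\infty$, it is also a contradiction in case (i).

*Proof of (iii).* Take $D=1$ and $\lambda_{\max}(\mathcal L)=1$. Choose $\mathsf P=I-\mathcal L$, $\mathsf B=\mathcal L$, $\widehat X^k=X^k$, $\widehat\Lambda^k=\Lambda^k$, and

$$
\alpha_k=\frac{\alpha}{\sqrt{k+1}},\qquad \beta_k=\frac\beta{\alpha_k},\qquad \mu_0=0,\qquad \mu_k=\frac{\theta_{k-1}-1}{\theta_k}\quad(k\ge1).
$$

The vectors $Z^k=\Pi X^k$ and $U^k=\alpha_k(\Pi\nabla F(Y^k)+\mathcal L\Lambda^k)$ satisfy

$$
\begin{aligned}
Z^{k+1}&=\mathsf P\big((1+\mu_k)Z^k-\mu_kZ^{k-1}\big)-U^k,\\
U^{k+1}&=\tfrac{\alpha_{k+1}}{\alpha_k}(U^k+\beta\mathcal L^2Z^k)+\alpha_{k+1}\Pi\big(\nabla F(Y^{k+1})-\nabla F(Y^k)\big).
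\end{aligned}
$$

Regard the last term as an input to a linear system with state $(Z^k,Z^{k-1},U^k)$. The system matrices are independent of $\alpha$ and converge as $k\to\infty$. For an eigenvalue $\lambda\in(0,1]$ of $\mathcal L$, the limit has characteristic polynomial

$$
(z-1)\big(z^2-(1-\lambda)(2z-1)\big)+\beta\lambda^2z .
$$

At $\beta=0$, it has the simple root $1$ and two roots of modulus $\sqrt{1-\lambda}$. The simple root moves to $1-\beta\lambda+\mathcal O(\beta^2)$. Fix $\beta>0$ so small that all roots lie in the open unit disk.

In a suitable norm the limiting matrix is then a strict contraction, so products of the system matrices decay geometrically. Put $M_k=\max_{1\le j\le k}j\|Y^j-Y^{j-1}\|$ and $M_0=0$. Since $\|U^0\|\le2\alpha$,

$$
\|\Pi X^{k+1}\|+\|\Pi Y^{k+1}\|\le C\alpha(1+M_k)(k+1)^{-3/2}, \tag{13}
$$

where $C$ is independent of $\alpha$ and of the instance.

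For the means $x^k,y^k$, we follow the inexact-oracle argument of [2], [4], [13]. Let $g_k$ be the mean of $\nabla F(Y^k)$. Averaging the convexity and smoothness inequalities at the points $y_i^k$ gives, for every $x$,

$$
\phi(x^{k+1})\le\phi(x)+g_k^\top(y^k-x)-\tfrac{\alpha_k}2\|g_k\|^2+\tfrac12\|\Pi Y^k\|^2 .
$$

Put $h_k=\phi(x^k)-\phi(x_\star)$ and $z^k=\theta_ky^k-(\theta_k-1)x^k$. Then $z^{k+1}=z^k-\alpha_k\theta_kg_k$. Apply the inequality at $x^k$ and $x_\star$, with weights $2\alpha_k\theta_{k-1}^2$ and $2\alpha_k\theta_k$. Since $\alpha_k$ decreases, summation gives

$$
2\alpha_k\theta_k^2h_{k+1}+\|z^{k+1}-x_\star\|^2\le1+\sum_{j\le k}\alpha_j\theta_j^2\|\Pi Y^j\|^2. \tag{14}
$$

We show by induction that $M_k\le25$ when $\alpha$ is small. If $M_k\le25$, then (13) bounds the sum in (14) by $\mathcal O(\alpha^3)\sum_{j\ge1}j^{-3/2}\le3$. Thus $z^0,\dots,z^{k+1}$ lie in the ball of radius $2$ about $x_\star$. The identities

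$$
y^j=x^j+(z^j-x^j)/\theta_j,\qquad x^{j+1}=x^j+(z^{j+1}-x^j)/\theta_j
$$

place $x^j$ and $y^j$, $j\le k+1$, in the same ball. They also give $\|y^{k+1}-y^k\|\le12/\theta_k\le24/(k+2)$. By (13),

$$
(k+1)\|Y^{k+1}-Y^k\|\le24+\mathcal O(\alpha)\le25,
$$

which completes the induction.

Now (13) and (14) show that $\|\Pi X^k\|$ and $h_k$ are $\mathcal O(k^{-3/2})$. The claim follows from

$$
|F(X^k)-f_\star|/m\le h_k+3\|\Pi X^k\|+\tfrac12\|\Pi X^k\|^2 .\qquad∎
$$

Unlike the barrier in [1], this one comes from disagreement. Small steps slow down the mean, while large steps let a new local gradient displace one agent before the others can react.

## VI. A Barrier for Adaptive Methods

The proof of Theorem 1 in [1] shows that the flow satisfies $\|\Pi X(t)\|=\mathcal O(t^{-2})$. Retaining this property costs a factor $\log^2k$ even without linearity.

In a *deterministic method*, agent $i$ queries the value and gradient of $f_i$ at $x_i^k$ in round $k$. The point $x_i^k$ is any function of the answers received by agents $j$ in rounds $l<k$ with $\operatorname{dist}(i,j)\le k-l$. The method may know the graph, $D$ and the horizon $K$. Its output $\hat x$ is any function of all answers through round $K$.

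**Theorem 4.** *Fix $\chi>1$, $a>3/2$ and $C>0$. There is $c>0$ such that, for every large $K$, some graph in $\mathcal G_\chi$ and some dimension have the following property. If a deterministic method satisfies $\|\Pi X^k\|\le CDk^{-a}$ for $1\le k\le K$ on all instances of size $D$, then on one such instance*

$$
f(\hat x)-f_\star\ge c\,mL_fD^2\,\frac{\log^2K}{K^2}.
$$

*Proof.* We combine Lemma 3 with two devices of Woodworth and Srebro [14]: a chain with flat regions, and an adaptive assignment of its links to the summands.

Take $D=1$, an integer $r\ge\max\{2,\rho\}$, and $\nu\in(0,1)$ with $2a(1-\nu)>3+2\nu$. Use $G(r,n)$ with $n=\lfloor\nu\log K/\log r\rfloor$. Then $|V_0|\ge3m/4$ and $|V_n|\ge\frac34mK^{-2\nu}$.

Split the rounds $0,\dots,K$ into $\lceil K^{1-\nu}\rceil$ phases of one round, followed by phases of $n$ rounds, the last possibly shorter. There are $N=(1+o(1))K/n$ phases.

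Put $\kappa=\frac12(2N)^{-3/2}$ and $\psi(t)=\frac12(t-\kappa)_+^2$. Given orthonormal $u_1,\dots,u_{2N}$, with $u_{2N+1}=0$, and sets $A_j\subseteq V_0$ with $|A_j|\ge m/2$, define

$$
f_i(x)=-\frac{m\kappa\,1_{i\in V_0}}{8|V_0|}\,u_1^\top x+\sum_{j=1}^{2N}\frac{m\,1_{i\in A_j}}{8|A_j|}\,\psi(t_j),\qquad t_j=(u_j-u_{j+1})^\top x .
$$

Call the $j$th summand link $j$. Each link has coefficient at most $1/4$, so $f_i$ is convex and $1$-smooth. Moreover,

$$
\phi=\frac18\sum_j\big(\psi(t_j)-\kappa t_j\big),
$$

which is minimized when every $t_j=2\kappa$. The least-norm minimizer satisfies $\|x_\star\|\le2\kappa(2N)^{3/2}=1$ and $\|\nabla f_i(x_\star)\|\le N\kappa\le1$. Hence the instance has size $1$.

During phase $j$, answer all queries using the linear term and links $1,\dots,j-1$. At the start of the phase, its first queries are already determined. So are all queries of $V_n$ during the phase, because $f_i=0$ outside $V_0$ and $\operatorname{dist}(V_0,V_n)=n$. Choose $u_j$ orthogonal to these points, to all earlier queries, and to $u_1,\dots,u_{j-1}$. This is possible in large enough dimension.

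Let $A_j$ consist of the agents of $V_0$ whose queries satisfy $u_j^\top x_i^l\le\kappa$ throughout the phase. Since $u_{j+1}$ is orthogonal to all queries through phase $j$, link $j$ and its gradient vanish at every such query of an agent in $A_j$. The answers are therefore consistent.

It remains to verify $|A_j|\ge m/2$. In the initial one-round phases, $A_j=V_0$. In the later phases, we argue by induction on the round $l$. As long as at least $m/2$ agents remain eligible for $A_j$, the answers before round $l$ extend to a valid instance: close the phase, and complete the chain with fresh vectors and the sets $V_0$. Hence $\|\Pi X^l\|\le CK^{-a(1-\nu)}$.

The vector $e=(u_j^\top x_i^l)_i$ vanishes on $V_n$, so

$$
\|e\|^2\le(1+m/|V_n|)\,\|\Pi e\|^2=\mathcal O\big(K^{2\nu-2a(1-\nu)}\big).
$$

The fraction of agents with $e_i>\kappa$ is therefore $\mathcal O(K^{3+2\nu-2a(1-\nu)})=o(1/n)$. A whole phase removes only $o(m)$ agents, which completes the induction.

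Finally, choose $u_{N+1},\dots,u_{2N}$ orthogonal to the preceding vectors, to all queries and to $\hat x$. Put $A_j=V_0$ for $j>N$. Then $t_j=0$ at $\hat x$ for every $j>N$, and so

$$
\phi(\hat x)-\phi(x_\star)\ge\frac3{16}N\kappa^2=\frac3{512N^2}.
$$

Since $N=\mathcal O(K/\log K)$, the theorem follows. ∎

For $3/2<a\le2$ and large enough $C$, the algorithm of Section IV attains this order with the network average as its output.

## VII. Conclusion

For linear methods measured at their evaluation points, the guarantee of the flow in [1] loses exactly a factor of order $\log^2k$ when it must hold uniformly over networks with a given condition number. On a fixed network, the rate $k^{-2}$ is attainable, with an optimal constant of order $\mathrm{diam}^2$. Momentum raises the exponent of the single-loop recursion (11) to $3/2$ and no further. We have not determined the exact constant on a fixed graph. It also remains open whether adaptive or randomized methods can achieve $\mathcal E_k=\mathcal O(k^{-2})$ at their evaluation points uniformly over $\mathcal G_\chi$.
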